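# On Negative Tuning Parameters in Graph-based Semi-supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-based semi-supervised learning uses a tuning parameter $\lambda$ to weigh a graph Laplacian penalty against the fit to the labels. Du, Zhao and Wang proved consistency at $\lambda=0$ (the hard criterion) and found in experiments that the error grows with $\lambda$. Their best value lies at the end of the range examined, so we ask what happens when $\lambda$ is *negative*.

We obtain three results. 1) For a positive semidefinite similarity matrix, the predictions are those of a ridge regression with parameter $\lambda+1/d_i$ at a node of degree $d_i$. The hard criterion therefore carries a hidden penalty, which a negative $\lambda$ reduces. 2) When a suitable kernel matrix is scaled to have unit degrees, some $\lambda\in(-1,0)$ attains the minimax rate $n^{-2s/(2s+\nu)}$ for every Hölder smoothness $s$ and intrinsic dimension $\nu$. This needs no input density and holds for any number of unlabeled points. With $\lambda\ge0$, no graph beats $n^{-4/(4+d)}$ on a $d$-dimensional cube, even for quadratic regression functions. 3) For the unscaled Gaussian kernel on a torus, the pointwise asymptotic error at the best bandwidth is strictly increasing in $\lambda$ on both sides of zero.

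## I. Introduction

In semi-supervised learning one observes labeled pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ and unlabeled inputs $X_{n+1},\dots,X_N$, where $N=n+m$. Graph-based methods regard the inputs as the nodes of a graph with a symmetric similarity matrix $\mathbf W=[w_{ij}]$, $0\le w_{ij}\le1$. Write $d_i=\sum_jw_{ij}$, $\mathbf D=\operatorname{diag}(d_i)$ and $\mathbf L=\mathbf D-\mathbf W$.

Following [1], we call the method of [2],
$$\min_{\mathbf f}\ \mathbf f^T\mathbf L\mathbf f\quad\text{subject to }f_i=Y_i,\ i\le n,\tag{1}$$
the *hard criterion*, and its relaxation [3], [4],
$$\min_{\mathbf f}\ \sum_{i=1}^n(Y_i-f_i)^2+\lambda\,\mathbf f^T\mathbf L\mathbf f,\tag{2}$$
the *soft criterion*. The estimated scores $\hat{\mathbf f}$ solve
$$f_i+\lambda(\mathbf L\mathbf f)_i=Y_i\quad(i\le n),\qquad(\mathbf L\mathbf f)_i=0\quad(i>n),\tag{3}$$
with $\lambda=0$ for (1) and $\lambda>0$ for (2). We take (3) as the definition of $\hat{\mathbf f}$ for negative $\lambda$ as well.

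**Remark 1.** Let $\mathbf W$ be positive semidefinite and $-1/\max_id_i<\lambda<0$. Then $\mathbf f^T\mathbf L\mathbf f-|\lambda|^{-1}\sum_{i\le n}(Y_i-f_i)^2$ is concave in the labeled scores and convex in the unlabeled ones, and (3) describes its saddle point. A positive $\lambda$ smooths the labels before they are propagated, while a negative $\lambda$ sharpens them.

Reference [1] proved that the hard criterion is consistent when $m=o(nh^d)$, where $h$ is the bandwidth. It gave a counterexample for the soft criterion and recommended $\lambda=0$. References [5], [6] showed that the hard criterion degenerates when labels are too sparse, and [6] located the threshold at a labeling rate of order $h^2$. For fully labeled data, [7] proved uniform convergence of (2), and [8] proved that it is minimax over first-order Sobolev classes in low dimensions.

Higher smoothness has been handled by other estimators. Reference [9] showed that regression on Laplacian eigenvectors attains minimax in-sample rates over Sobolev classes, under smoothness conditions on the density and boundary conditions on the regression function. On manifolds that result covers $s\le3$. Reference [10] showed that Gaussian kernel ridge regression attains $n^{-2s/(2s+\nu)}\log^{d+1}n$ for arbitrary inputs on a set of box-counting dimension $\nu$.

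To our knowledge, the following question has not been considered: *is $\lambda=0$ really the best value, and how much can be gained by going below it?* We show that the gain can be a power of $n$. The single linear system (3) reaches the minimax rate for all $s$, also on manifolds, at the unlabeled points and with no logarithmic loss. Our smoothness classes are Hölder rather than the Sobolev classes of [9], and for $\nu<d$ our dimension condition is stronger than that of [10].

Several ideas have precedents. The penalty $\mathbf u^T(\mathbf W^{-1}-\mathbf I)\mathbf u$ appears in image restoration, where [11] studied it as a competitor of the Laplacian penalty. We find that the two give the same predictions on unlabeled data once the tuning parameter is shifted by one. The terms $1/d_i$ are known to dominate effective resistances in large graphs [12]. Reference [13] showed that the best ridge parameter can be negative in high-dimensional linear regression, and [14] amplified the weights of labeled nodes to cope with low labeling rates. Our leave-one-out step follows the approach of [15] to truncated least squares.

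Section II states the results, and Section III illustrates them with a toy example. Section IV proves the main theorem. Section V treats the unscaled kernel.

## II. Main Results

Let $(X_i,Y_i)$, $i\le N$, be independent and identically distributed, with $|Y_i|\le1$ and regression function $q(x)=\mathbb E[Y_1\mid X_1=x]$. On a component of the graph without labeled nodes we set $\hat{\mathbf f}=0$. Assume $d_i>0$ for all $i$. Let $\mathbf P=\mathbf D^{-1}\mathbf W$, let $\mathcal U$ be the range of $\mathbf P$, and define
$$R(\mathbf u)=\mathbf u^T(\mathbf D\mathbf W^{+}\mathbf D-\mathbf D)\mathbf u,\qquad\mathbf u\in\mathcal U,$$
where $\mathbf W^+$ is the pseudoinverse.

**Proposition II.1.** *Let $\mathbf W$ be positive semidefinite and $\lambda>-1/\max_id_i$. Then $R\ge0$, and (3) determines $\hat{\mathbf f}$ uniquely. The vector $\hat{\mathbf u}=\mathbf P\hat{\mathbf f}$ equals $\hat{\mathbf f}$ on the unlabeled nodes and solves*
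$$\min_{\mathbf u\in\mathcal U}\ \sum_{i=1}^n\frac{(Y_i-u_i)^2}{\lambda+1/d_i}+R(\mathbf u).\tag{4}$$
*The minimizer is unique on every component containing a labeled node.*

*Proof.* Both problems split over components, so assume that the graph is connected. Let $R(\cdot,\cdot)$ be the bilinear form of $R$. For $\mathbf u=\mathbf P\mathbf f$ and $\mathbf v\in\mathcal U$,
$$R(\mathbf v,\mathbf u)=\mathbf v^T\mathbf D(\mathbf f-\mathbf u)=\mathbf v^T\mathbf L\mathbf f.$$
The matrix $\mathbf M=\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2}$ has spectrum in $[0,1]$, and $R(\mathbf u)=\mathbf f^T\mathbf D^{1/2}(\mathbf M-\mathbf M^2)\mathbf D^{1/2}\mathbf f$. Hence $R(\mathbf u)\ge0$, with equality only for constant $\mathbf u$. The objective (4) is thus strictly convex.

Suppose that $\mathbf f$ solves (3). Since $f_i-u_i=(\mathbf L\mathbf f)_i/d_i$, we have $u_i=f_i$ for $i>n$ and $Y_i-u_i=(\lambda+1/d_i)(\mathbf L\mathbf f)_i$ for $i\le n$. Therefore
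$$R(\mathbf v,\mathbf u)=\sum_{i\le n}\frac{v_i(Y_i-u_i)}{\lambda+1/d_i}\quad\text{for all }\mathbf v\in\mathcal U,$$
which is the first-order condition for (4). If all $Y_i=0$, this forces $\mathbf u=0$, then $\mathbf L\mathbf f=0$, then $\mathbf f=0$. So the square system (3) is nonsingular. ∎

The proposition explains why the hard criterion tolerates noisy labels: it is already a ridge regression, with parameter $1/d_i$. To reduce this parameter at all nodes by a single $\lambda$, we make the degrees equal.

Let $K\ge0$ be an even continuous kernel with $K(0)=1$, of one of two types.

- **Sobolev type.** The Fourier transform $\hat K(\omega)$ lies between two positive multiples of $(1+|\omega|^2)^{-r}$, for an integer $r>d/2$. Matérn kernels of integer order $r$ are examples. So are their normalized products with $\chi*\chi$, for an even smooth bump $\chi\ge0$. These products have compact support, as required in [1].
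- **Gaussian.** $K(x)=e^{-|x|^2/2}$.

The *balanced* similarity matrix is the Sinkhorn scaling [16]
$$w_{ij}=a_ia_jK\big((X_i-X_j)/h\big),\qquad a_i>0,\qquad d_1=\dots=d_N=1.\tag{5}$$
The vector $\mathbf a$ exists and is unique, because (5) is the first-order condition for the strictly convex, coercive function $\frac12\sum_{i,j}a_ia_jK((X_i-X_j)/h)-\sum_i\log a_i$. The bandwidth $h$ may be any symmetric function of the $N$ inputs, such as their median distance.

We make two assumptions, with constants $A\ge1$, $s>0$ and $0<\nu\le d$.

(i) $X_1$ takes values in a compact set $\mathscr X\subset[-1,1]^d$. For $0<t\le t'$, the part of $\mathscr X$ in any ball of radius $t'$ can be covered by $A(t'/t)^\nu$ balls of radius $t$.

(ii) $q$ extends to a function on $\mathbb R^d$ whose Hölder norm of order $s$ is at most $A$.

For suitable $A$, the covering condition always holds with $\nu=d$. It also holds for finite unions of compact smooth $\nu$-dimensional submanifolds. Let $\bar f_i$ be $\hat f_i$ truncated to $[-1,1]$.

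**Theorem II.1.** *Assume (i) and (ii), let $n\ge2$ and $k=\lceil n^{1/(2s+\nu)}\rceil$, and let $\mathbf W$ be given by (5). Suppose that one of the following holds.*

*(a) $K$ is of Sobolev type with $r':=r-(d-\nu)/2>s$, and*
$$k^{-1+s/r'}\le h\le1,\qquad\rho=\tfrac12(kh)^{-2r'}.$$

*(b) $K$ is Gaussian, $\nu=d$, and*
$$h\ge\sqrt{2\log k}\,/\,k,\qquad\rho=(1+kh^2)^{-(4d+2s)k}.$$

*Take $\lambda=-1+\rho n/N$. Then for every $m\ge1$ and every unlabeled node $i$,*
$$\mathbb E\big(\bar f_i-q(X_i)\big)^2\le C\,n^{-2s/(2s+\nu)},$$
*where $C$ depends only on $d,\nu,s,A$ and $K$.*

For integer $\nu$ this rate is minimax [17]. The lower bound holds for inputs known to be uniform on a $\nu$-dimensional cube, so unlabeled data cannot improve it. The theorem does not restrict $m$, so the degeneracy of [5], [6] is absent. The bandwidth need not tend to zero either. By (b), one Gaussian graph of fixed bandwidth serves for all $s$, and only $\lambda$ changes.

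For $s>2$ the negative sign is necessary. This is a form of the classical limitation of estimators with nonnegative weights.

**Proposition II.2.** *Let $X_1$ be uniform on $[-1,1]^d$ and $Y_1\in\{-1,1\}$. Let $\mathbf W$ and $\lambda\ge0$ be arbitrary functions of the inputs. For every $n,m\ge1$, at least one of the regression functions*
$$q_0(x)=|x|^2/(2d),\qquad q_l(x)=x_l/2\ \ (1\le l\le d),\qquad q_{d+1}(x)=1/2$$
*gives $\mathbb E(\bar f_{n+1}-q(X_{n+1}))^2\ge c_d\,n^{-4/(4+d)}$, where $c_d>0$.*

*Proof.* Write $x=X_{n+1}$ and $t=n^{-1/(4+d)}$. With probability at least $1/2$, at most $2nt^d$ labeled inputs lie within distance $t$ of $x$. Condition on such inputs.

If the component of $x$ has no label, the squared error under $q_{d+1}$ is $1/4$. Otherwise the maximum principle gives $\bar f_{n+1}=\sum_{i\le n}\pi_iY_i$, for a probability vector $\pi$ determined by the inputs. If $\pi$ puts mass at least $1/2$ within distance $t$ of $x$, the variance is at least $\frac34\sum\pi_i^2\ge3/(32nt^d)=3t^4/32$. If not, the biases $b_l$ under $q_l$ satisfy
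$$t^2/2\le\sum_i\pi_i|X_i-x|^2=2d\,b_0-4\sum_{l=1}^dx_lb_l\le6d\max_l|b_l|.$$
In every case the $d+2$ conditional risks add up to at least a constant times $t^4$. ∎

We now consider the unscaled kernel matrix used in [1]. To exclude boundary effects we work on the torus $\mathbb R^d/\mathbb Z^d$. Here $K$ is the standard Gaussian density and $w_{ij}=\sum_{z\in\mathbb Z^d}K((X_i-X_j+z)/h)$. For $\theta>0$ define
$$U(\theta)=(2\pi)^{-d}\int_{\mathbb R^d}\Big(1+\frac{e^{\theta|\omega|^2/2}-1}{\theta}\Big)^{-2}d\omega.$$

**Theorem II.2.** *Let $X_1$ have a positive $C^1$ density $\phi$, let $q\in C^2$, and let $\sigma^2(x)=\operatorname{Var}(Y_1\mid X_1=x)$ be continuous. Suppose that $n/N\to\beta\in(0,1]$, $h=c\,n^{-1/(d+4)}$ and $\lambda=\tau/(Nh^d)$, with constants $c>0$ and $\tau>-1/\max\phi$. Put*
$$\theta(x)=\frac{\beta}{1+\tau\phi(x)},\qquad b=\tfrac12\Delta q+\nabla q\cdot\nabla\log\phi.$$
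*Given $X_{n+1}=x$, and with $\theta=\theta(x)$,*
$$n^{2/(d+4)}\big(\hat f_{n+1}-q(x)\big)\ \Rightarrow\ \mathcal N\Big(\frac{c^2b(x)}{\theta},\ \frac{\sigma^2(x)\,\theta^{d/2}U(\theta)}{c^d\phi(x)}\Big).$$

Suppose that $b(x)\sigma(x)\ne0$. Substituting $c=c_0\sqrt\theta$ turns the second moment of the limit into $c_0^4b^2+\sigma^2U(\theta)/(c_0^d\phi)$. Its minimum over $c_0$ is proportional to $U(\theta)^{4/(d+4)}$. For $t>0$, the ratio $(e^{\theta t}-1)/\theta$ increases strictly to infinity with $\theta$, so $U$ decreases strictly to zero.

Thus, at the best bandwidth for $x$, the asymptotic error increases strictly with $\tau$ and with the limit of $m/n$. Both trends appear in the experiments of [1]. The first continues through zero, so **every admissible negative $\tau$ beats the hard criterion**. At a mode of $\phi$, and hence at any such point for uniform inputs, the improvement factor is unbounded.

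## III. A Toy Example

In the toy example of [1] all inputs coincide, and every $\lambda$ predicts the mean label. Two distinct inputs suffice to separate the values of $\lambda$. Let each occur $N/2$ times, $n/2$ times with a label, and let the kernel between them be $\gamma\in(0,1)$.

The nonzero eigenvalues of the balanced matrix are $1$ and $(1-\gamma)/(1+\gamma)$. A vector in $\mathcal U$ takes the values $c_0\pm c_1$ on the two groups and has penalty $R=2N\gamma c_1^2/(1-\gamma)$. If $\bar Y_\pm$ are the mean labels of the groups, (4) gives the predictions
$$\frac{\bar Y_++\bar Y_-}{2}\ \pm\ \frac{\bar Y_+-\bar Y_-}{2}\Big(1+(1+\lambda)\frac Nn\,\frac{2\gamma}{1-\gamma}\Big)^{-1}.$$

For $\gamma=1/3$ and $m=n$, the hard criterion retains one third of the difference between the groups, however large $n$ is. A positive $\lambda$ or more unlabeled data shrinks it further. The group means are recovered as $\lambda\downarrow-1$. The product $(1+\lambda)N/n$, which governs the shrinkage, is the parameter $\rho$ of Theorem II.1.

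## IV. Proof of the Main Theorem

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K((x-y)/h)$ on $\mathbb R^d$, and let $K_y=K((\cdot-y)/h)$. Define $g=\sum_ja_jK_{X_j}$. By (5),
$$a_i\,g(X_i)=1,\qquad\|g\|_{\mathcal H}^2=\sum_{i,j}w_{ij}=N.$$

We also have
$$\operatorname{tr}\mathbf W=\sum_ia_i^2\le C(1+1/h)^\nu.\tag{6}$$
To see this, partition $\mathscr X$ into $C(1+1/h)^\nu$ sets, each so small that $K((x-y)/h)\ge1/2$ within it. In one such set, let node $i$ have the largest $a_i$. Summing over the nodes $j$ in the set gives $1\ge\sum_jw_{ij}\ge\frac12\sum_ja_j^2$.

### A. A risk bound

**Lemma IV.1.** *Let $\rho\in(0,1/2]$ be a symmetric function of the inputs, and let $\lambda=-1+\rho n/N$. Let $\Delta_1,\Delta_2$ be constants such that the following hold for every realization of the inputs.*

1. *Some function $p$ satisfies $pg\in\mathcal H$ and $\sup_{\mathscr X}|p-q|^2+\rho\|pg\|_{\mathcal H}^2/N\le\Delta_1$.*
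2. *There are $M$ continuous linear functionals on $\mathcal H$ and a number $\delta$ such that every $F$ annihilated by the functionals satisfies $\sup_{\mathscr X}|F|\le\delta\|F\|_{\mathcal H}$, and $M+\delta^2\operatorname{tr}\mathbf W/\rho\le\Delta_2$.*

*Then $\mathbb E(\bar f_{n+1}-q(X_{n+1}))^2\le4\Delta_1+48\Delta_2/n$.*

*Proof.* Put $\epsilon=1+\lambda=\rho n/N$ and $S=\{1,\dots,n+1\}$. For $\mathbf y\in\mathbb R^S$, let $\mathbf H\mathbf y$ be the restriction to $S$ of a minimizer of
$$\|\mathbf y-\mathbf u_S\|^2+\epsilon R(\mathbf u),\qquad\mathbf u\in\mathcal U.$$
The first-order condition shows that $\mathbf H$ is a symmetric matrix with $0\preceq\mathbf H\preceq\mathbf I$, and that
$$\mathbf y^T\mathbf H\mathbf y=\max_{\mathbf u\in\mathcal U}\big\{2\mathbf y^T\mathbf u_S-\|\mathbf u_S\|^2-\epsilon R(\mathbf u)\big\}.\tag{7}$$

*Step 1: leaving one out.* By Proposition II.1, $\hat{\mathbf u}$ is a minimizer for $\mathbf y=(Y_1,\dots,Y_n,\hat f_{n+1})$. Write $\ell=H_{n+1,n+1}$ and $q_i=q(X_i)$. By linearity,
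$$(\mathbf H\mathbf Y_S)_{n+1}-q_{n+1}=(1-\ell)(\hat f_{n+1}-q_{n+1})+\ell\,(Y_{n+1}-q_{n+1}).$$
Given the inputs, the last term is centered and independent of $\hat f_{n+1}$. When $\ell\le1/2$, the conditional risk of $\bar f_{n+1}$ is therefore at most four times that of $(\mathbf H\mathbf Y_S)_{n+1}$. When $\ell>1/2$, it is at most $4\le8\ell$.

The nodes in $S$ are exchangeable, and the noise variances are at most one. Hence
$$\mathbb E(\bar f_{n+1}-q_{n+1})^2\le\frac{4\,\mathbb E\|\mathbf H\mathbf Y_S-\mathbf q_S\|^2+8\,\mathbb E\operatorname{tr}\mathbf H}{n+1}\le\frac{4\,\mathbb E\|\mathbf H\mathbf q_S-\mathbf q_S\|^2+12\,\mathbb E\operatorname{tr}\mathbf H}{n+1}.\tag{8}$$

*Step 2: the bias.* Let $\sum_jz_ja_jK_{X_j}$ be the orthogonal projection of $pg$ onto the span of the $K_{X_j}$. It agrees with $pg$ at every input, so
$$(\mathbf W\mathbf z)_i=a_i\,p(X_i)\,g(X_i)=p(X_i).$$
Thus $\mathbf v=(p(X_i))_{i\le N}$ lies in $\mathcal U$, and $R(\mathbf v)\le\mathbf z^T\mathbf W\mathbf z\le\|pg\|^2_{\mathcal H}$. Comparing the minimizer for $\mathbf y=\mathbf q_S$ with $\mathbf v$ gives
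$$\|\mathbf H\mathbf q_S-\mathbf q_S\|^2\le\|\mathbf v_S-\mathbf q_S\|^2+\epsilon R(\mathbf v)\le(n+1)\Delta_1.$$

*Step 3: the trace.* Let $\mu_1\ge\dots\ge\mu_N$ be the eigenvalues of $\mathbf W$, with orthonormal eigenvectors $\psi_j$. On $\mathcal U$ we have $R(\sum c_j\psi_j)=\sum c_j^2(1-\mu_j)/\mu_j$. Define
$$\mathbf\Gamma=\sum_{\mu_j\le\rho}\frac{\mu_j}{1-\mu_j}\,\psi_j\psi_j^T.$$
Extend $\mathbf y\in\mathbb R^S$ by zeros. If $\mathbf y$ is orthogonal to all $\psi_j$ with $\mu_j>\rho$, then (7) gives $\mathbf y^T\mathbf H\mathbf y\le\mathbf y^T\mathbf\Gamma\mathbf y/\epsilon$. Together with $\mathbf H\preceq\mathbf I$, this yields
$$\operatorname{tr}\mathbf H\le\#\{j:\mu_j>\rho\}+\epsilon^{-1}\sum_{i\in S}\Gamma_{ii}.$$
All $N$ inputs are exchangeable, so the last term has expectation $\frac{n+1}{N}\mathbb E[\operatorname{tr}\mathbf\Gamma/\epsilon]$. Since $\epsilon=\rho n/N$ and $\rho\le1/2$,
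$$\mathbb E\operatorname{tr}\mathbf H\le4\,\mathbb E\sum_j\min(1,\mu_j/\rho).$$

Let $\mathcal E\subset\mathcal H$ be spanned by the representers of the $M$ functionals. Condition 2 says that $\operatorname{dist}(K_x,\mathcal E)\le\delta$ for $x\in\mathscr X$. Now $\mathbf W$ is the Gram matrix of the vectors $a_iK_{X_i}$. Splitting them along $\mathcal E\oplus\mathcal E^\perp$ writes $\mathbf W$ as a matrix of rank at most $M$ plus a positive semidefinite matrix of trace at most $\delta^2\operatorname{tr}\mathbf W$. By Weyl's inequality, $\sum_{j>M}\mu_j\le\delta^2\operatorname{tr}\mathbf W$. Hence $\mathbb E\operatorname{tr}\mathbf H\le4\Delta_2$, and (8) completes the proof. ∎

The unlabeled nodes are exchangeable, and $\rho\le1/2$ in both cases of the theorem. It remains to verify the two conditions with $\Delta_1=Ck^{-2s}$ and $\Delta_2=Ck^\nu$.

### B. Kernels of Sobolev type

Tile $\mathbb R^d$ by cubes $\Omega$ of side $h$, and put
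$$\|F\|_\Omega^2=h^{-d}\sum_{|\alpha|\le r}h^{2|\alpha|}\int_\Omega(\partial^\alpha F)^2.$$
By Plancherel's identity, $\|F\|^2_{\mathcal H}$ is comparable to $\sum_\Omega\|F\|^2_\Omega$, uniformly in $h$. For $r>d/2$, the Sobolev space $H^r$ of the unit cube is an algebra and embeds in the bounded continuous functions [18]. After rescaling, the algebra property gives $\|pg\|_\Omega\le C\|p\|_\Omega\|g\|_\Omega$. Summing the squares over $\Omega$,
$$\|pg\|_{\mathcal H}^2\le CN\sup_\Omega\|p\|^2_\Omega.\tag{9}$$

*Condition 1.* Let $\eta$ be smooth and compactly supported, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Let $q^t$ be the convolution of $q$ with $t^{-d}\eta(\cdot/t)$. Subtracting Taylor polynomials of $q$ gives, for $|\alpha|\le r$,
$$\|q^t-q\|_\infty\le Ct^s,\qquad\|\partial^\alpha(q^t-q^{2t})\|_\infty\le Ct^{s-|\alpha|}.$$
Also $\|q^h\|_\Omega\le C$, because $q$ is bounded.

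Put $t_j=2^{-j}h$, and let $j^*$ be the least $j\ge0$ with $t_j\le1/k$, so that $2^{j^*}\le2kh$. Choose smooth cutoffs $\chi_j$ that equal one on $\mathscr X$, vanish outside its $t_j$-neighborhood, and satisfy $|\partial^\alpha\chi_j|\le Ct_j^{-|\alpha|}$. Define
$$p=q^h+\sum_{j=1}^{j^*}\chi_j\,(q^{t_j}-q^{2t_j}).$$
On $\mathscr X$ the sum telescopes, so $|p-q|\le Ck^{-s}$ there.

By (i), the support of $\chi_j$ meets each $\Omega$ in volume at most $C2^{j\nu}t_j^d$. The $j$th term therefore has $\|\cdot\|_\Omega$-norm at most
$$C\,t_j^s\,2^{jr}\,2^{-j(d-\nu)/2}=Ch^s2^{j(r'-s)}.$$
Since $r'>s$ and $(kh)^{r'}\ge k^s$, summing gives $\|p\|_\Omega\le Ck^{-s}(kh)^{r'}$. By (9), $\rho\|pg\|^2_{\mathcal H}/N\le Ck^{-2s}$.

*Condition 2.* At most $Ck^\nu$ cubes of a grid of side $1/k$ meet $\mathscr X$. Take as functionals the integrals of $F$ against the monomials of degree less than $r$ over these cubes, so that $M\le Ck^\nu$. If they all vanish, the Poincaré and Sobolev inequalities on each cube give
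$$\sup_{\mathscr X}|F|\le Ck^{d/2-r}\sum_{|\alpha|=r}\|\partial^\alpha F\|_{L^2}\le C(kh)^{d/2-r}\|F\|_{\mathcal H}.$$
By (6), $\delta^2\operatorname{tr}\mathbf W\le C(kh)^{d-2r}h^{-\nu}\le Ck^\nu\rho$. This proves case (a).

### C. The Gaussian kernel

Put $\zeta=kh^2$ and $Q=(1+\zeta)^k$, so that $\rho=Q^{-4d-2s}$. We have $\zeta\ge2(\log k)/k$, and $\log(1+x)\ge x/2$ on $[0,1]$. Hence $Q\ge k\ge2$. Since $1/h\le k$, (6) gives $\operatorname{tr}\mathbf W\le CQ^d$. For every $y$, the functions
$$e_\alpha(x)=\frac{(x-y)^\alpha}{h^{|\alpha|}\sqrt{\alpha!}}\,K_y(x),\qquad\alpha\in\mathbb N_0^d,$$
form an orthonormal basis of $\mathcal H$ [19].

*Condition 1.* By Jackson's theorem [20], some polynomial $p$ of degree at most $k$ in each variable satisfies $|p-q|\le Ck^{-s}$ on $[-2,2]^d$. V. Markov's coefficient inequality [20] gives $|\pi^{(j)}(0)|\le k^j\sup_{[-1,1]}|\pi|$ for univariate polynomials $\pi$ of degree at most $k$. Applying it in each variable yields $|\partial^\alpha p(y)|\le Ck^{|\alpha|}$ for $y\in[-1,1]^d$. Using $k^j/j!\le e^j\binom kj$ for $j\le k$, we obtain
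$$\|pK_y\|^2_{\mathcal H}=\sum_\alpha\frac{h^{2|\alpha|}(\partial^\alpha p(y))^2}{\alpha!}\le C\Big(\sum_{j\le k}\frac{k^j\zeta^j}{j!}\Big)^d\le C(1+e\zeta)^{kd}\le CQ^{3d}.$$
Since $(\sum_ja_j)^2\le N\operatorname{tr}\mathbf W$, the triangle inequality gives $\|pg\|^2_{\mathcal H}\le CNQ^{4d}$. Thus $\rho\|pg\|^2_{\mathcal H}/N\le CQ^{-2s}\le Ck^{-2s}$.

*Condition 2.* For complex $z$ we have $\sum_\alpha|e_\alpha(z)|^2=e^{2|\operatorname{Im}z|^2/h^2}$. Every $F\in\mathcal H$ is therefore entire, with $|F(z)|\le\|F\|_{\mathcal H}e^{|\operatorname{Im}z|^2/h^2}$. Let $c_\alpha$ be the Chebyshev coefficients of $F$ on $[-1,1]^d$. Shifting the contours in the Fourier coefficients of $F(\cos\vartheta_1,\dots,\cos\vartheta_d)$ by $t>0$ gives
$$|c_\alpha|\le2^d\|F\|_{\mathcal H}\exp\big(dh^{-2}\sinh^2t-t|\alpha|\big).$$
Take $t=\frac12\log(1+\zeta)$. Then $e^{tk}=Q^{1/2}$, and
$$h^{-2}\sinh^2t=\frac{k\zeta}{4(1+\zeta)}\le\tfrac14\log Q,\qquad\frac1{1-e^{-t}}\le1+\frac{2k}{\log2}\le4Q.$$

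Let $J=\lceil8d+2s\rceil$, and take as functionals the $M=(Jk)^d$ coefficients $c_\alpha$ with $\max_l\alpha_l<Jk$. If they vanish, summing the remaining coefficients gives $\sup_{\mathscr X}|F|\le CQ^{5d/4-J/2}\|F\|_{\mathcal H}$. Hence
$$\delta^2\operatorname{tr}\mathbf W/\rho\le CQ^{15d/2+2s-J}\le C.$$
This proves case (b) and completes the proof of Theorem II.1. ∎

## V. The Unscaled Kernel

### A. Proof of Theorem II.2

The Neumann series used in [1] need not converge for negative $\lambda$, so we construct an approximate inverse instead.

For a Schwartz function $F$, write $F_h(y)=h^{-d}\sum_{z\in\mathbb Z^d}F((y+z)/h)$. The kernel averages below are Lipschitz in their arguments, with constants polynomial in $n$. Their uniform convergence follows from Bernstein's inequality on a polynomially fine grid, because $nh^d\asymp h^{-4}$ is a positive power of $n$. Fixing $X_{n+1}=x$ affects one summand and is negligible.

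Uniformly in $i$, we have
$$d_i=Nh^d\big(\phi(X_i)+o_P(1)\big),\qquad(\mathbf P\mathbf q-\mathbf q)_i=h^2\big(b(X_i)+o_P(1)\big).\tag{10}$$
In the second relation, the mean comes from Taylor's formula and the fluctuation is $O_P(h\sqrt{\log n/(nh^d)})=o_P(h^2)$. By the first, Proposition II.1 applies with probability tending to one.

Let $\mathbf B$ be diagonal with $B_{ii}=1\{i\le n\}/(1+\lambda d_i)$. Put $\mathbf T=\mathbf I-\mathbf B$ and $\xi_i=Y_i-q(X_i)$. Equation (3) reads $\hat{\mathbf f}=\mathbf T\hat{\mathbf u}+\mathbf B\mathbf Y$, so
$$(\mathbf I-\mathbf P\mathbf T)(\hat{\mathbf u}-\mathbf q)=\mathbf P\mathbf B\boldsymbol\xi+(\mathbf P\mathbf q-\mathbf q).\tag{11}$$

Let $G^\theta$ be the Schwartz function with Fourier transform $(e^{|\omega|^2/2}-1+\theta)^{-1}$. It depends smoothly on $\theta>0$, and
$$G^\theta=K+(1-\theta)\,G^\theta*K,\qquad\int G^\theta=\frac1\theta,\qquad\theta^2\!\int(G^\theta)^2=\theta^{d/2}U(\theta).\tag{12}$$
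Define
$$Z_{ij}=\frac{G_h^{\theta(X_i)}(X_i-X_j)}{N\phi(X_i)},\qquad\mathbf E=\mathbf P+\mathbf Z\mathbf T\mathbf P-\mathbf Z.$$
Call a matrix *small* if its largest absolute entry is $o_P(1/(Nh^d))$ and its largest absolute row sum is $o_P(1)$. We claim that $\mathbf E$ is small.

The entries of $\mathbf P$ and $\mathbf Z$ are bounded by $O_P(1)(Nh^d)^{-1}(1+|X_i-X_j|/h)^{-d-2}$, where distances are taken on the torus. Every ball of radius $h$ contains $O_P(Nh^d)$ inputs, uniformly. Consequently
$$\max_i\sum_j|A_{ij}|\,(1+|X_i-X_j|/h)=O_P(1)\tag{13}$$
for $\mathbf A=\mathbf P$ and $\mathbf A=\mathbf Z$. By the triangle inequality, (13) also holds for $\mathbf Z\mathbf T\mathbf P$ and $\mathbf E$.

By (10) and (13), $N\phi(X_i)(\mathbf Z\mathbf T\mathbf P)_{ij}$ differs by $o_P(h^{-d})$ from the value at $(y,z)=(X_i,X_j)$ of
$$\frac1N\sum_lG_h^{\theta(y)}(y-X_l)\Big(1-\frac{1\{l\le n\}}{1+\tau\phi(X_l)}\Big)\frac{K_h(X_l-z)}{\phi(X_l)}.$$
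The summands are $O(h^{-2d})$ and have variance $O(h^{-3d})$. Since $\theta$ is continuous, the average equals $(1-\theta(y))(G^{\theta(y)}*K)_h(y-z)+o_P(h^{-d})$, uniformly in $y$ and $z$. The first identity in (12) now gives $\max_{i,j}|E_{ij}|=o_P(1/(Nh^d))$.

For fixed $L$, the entries with $|X_i-X_j|\le Lh$ thus contribute $o_P(1)$ to each row sum. The others contribute $O_P(1)/L$ by (13). Letting $L\to\infty$ proves the claim.

Multiply (11) by $\mathbf I+\mathbf Z\mathbf T$. Since $(\mathbf I+\mathbf Z\mathbf T)\mathbf P=\mathbf Z+\mathbf E$, we get
$$\hat{\mathbf u}-\mathbf q=(\mathbf I-\mathbf E\mathbf T)^{-1}\big[(\mathbf Z+\mathbf E)\mathbf B\boldsymbol\xi+(\mathbf I+\mathbf Z\mathbf T)(\mathbf P\mathbf q-\mathbf q)\big].$$
The inverse differs from $\mathbf I$ by a matrix with absolute row sums $o_P(1)$. By (10) and (12), the second term contributes at node $n+1$
$$h^2b(x)\Big(1+\frac{1-\theta}{\theta}\Big)+o_P(h^2)=\frac{h^2b(x)}{\theta}+o_P(h^2).$$

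For the first term, $(\mathbf I-\mathbf E\mathbf T)^{-1}(\mathbf Z+\mathbf E)$ equals $\mathbf Z$ plus a small matrix. The rows of a small matrix have squared Euclidean norm $o_P(1/(Nh^d))$, so that part of the noise is negligible. What remains is $\sum_{j\le n}Z_{n+1,j}B_{jj}\xi_j$. Given the inputs, its summands are independent, centered and uniformly $O_P(1/(nh^d))$. Its conditional variance is
$$\frac{\sigma^2(x)\,\theta^2\int(G^\theta)^2+o_P(1)}{nh^d\phi(x)}.$$
Lindeberg's theorem and (12) complete the proof. ∎

### B. The size of the gain

For $d=2$, the substitution $y=(e^{\theta|\omega|^2/2}-1)/\theta$ gives
$$U(\theta)=\frac{\theta\log\theta-\theta+1}{2\pi(\theta-1)^2}.$$
The value $\theta=1$, where $U=1/(4\pi)$, reproduces the limit law of the Nadaraya–Watson estimator. The table evaluates $(U(\theta)/U(1))^{2/3}$ for uniform inputs and $m=n$. This is the asymptotic mean squared error relative to that estimator, each method using its best bandwidth.

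| $\tau$ | $4$ | $0$ (hard) | $-0.5$ | $-0.75$ | $-0.95$ | $-0.995$ |
|---|---|---|---|---|---|---|
| Relative error | 1.40 | 1.15 | 1.00 | 0.84 | 0.49 | 0.18 |

## VI. Summary

For positive semidefinite similarities, the hard criterion is an interior point of a family that extends down to $\lambda=-1/\max_id_i$. With the unscaled Gaussian kernel, its negative part strictly improves the pointwise asymptotic error. With a balanced kernel, it attains the minimax rate for every Hölder smoothness, whatever the number of unlabeled points. No nonnegative $\lambda$ can do this for $s>2$.

Some questions remain. Our choice of $\lambda$ uses $s$ and $\nu$, and we have not analyzed its selection from the labels. For a Gaussian kernel of fixed bandwidth, $1+\lambda$ is extremely small, so in floating-point arithmetic the smaller bandwidths or the Sobolev kernels are preferable. Finally, we do not know how much can be gained on nearest neighbor graphs, whose similarity matrices are generally indefinite.
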